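# ON CONSISTENT *MM*-ESTIMATORS: A SHARP CUTOFF FOR THE BIWEIGHT

Claude

*Autonomous unpublished manuscript*

Scale Tukey's biweight by the usual *S*-scale with breakdown point ½. If the tuning constant is at least √5/2, the location estimator is uniquely defined and consistent at every law on $\mathbb R^p$ whose atoms are smaller than ½. Neither symmetry nor unimodality is needed, and √5/2 is best possible. Consistency extends to regression with errors independent of the covariates. On the line, within a regular class of redescending ψ-functions, a cutoff exists if and only if ψ falls no faster than it rose. If $p\ge2$ and the scatter matrix is estimated too, the biweight *S*- and *MM*-estimators are consistent for the center of every symmetric law that gives each hyperplane mass less than ½.

*Key words and phrases.* M-estimators, S-estimators, biweight, uniqueness, consistency.

## 1. Introduction

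Let $X,X_1,X_2,\dots$ be independent, with an unknown law $P$ on $\mathbb R^p$. Tukey's biweight criterion is

$$\rho(x)=1-(1-|x|^2)_+^3. \tag{1.1}$$

The *MM*-estimator of location (Yohai, 1987) is the global minimizer $T_n$ of

$$\sum_{i=1}^n\rho\Big(\frac{X_i-t}{k\sigma_n}\Big). \tag{1.2}$$

Here $k$ is a tuning constant and $\sigma_n$ is the *S*-scale of Rousseeuw and Yohai (1984). To define the scale, assume

$$P\{x\}<\tfrac12\quad\text{for every }x. \tag{1.3}$$

(An atom larger than ½ makes the scale zero.) Define $s(\mu)$ and $\sigma$ by

$$E\rho\Big(\frac{X-\mu}{s(\mu)}\Big)=\frac12,\qquad \sigma=\min_\mu s(\mu), \tag{1.4}$$

and let $\sigma_n$ be the value of $\sigma$ at the empirical law. On the line, the standard choice is $k=4.685/1.548\doteq3.03$, which gives 95% efficiency at the normal.

The criterion (1.2) is not convex, so it is not clear that $T_n$ estimates anything. Freedman and Diaconis (1982) scaled by the median absolute deviation (MAD), and found symmetric multimodal densities for which the biweight is inconsistent. They conjectured that for symmetric densities this stops once $k$ passes a cutoff. Mizera (1994) proved their conjecture, and approached asymmetric laws through unimodality.

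Later work on bounded criteria has continued to restrict the law. Fasano, Maronna, Sued and Yohai (2012, Theorems 6 and 7) allow asymmetric errors, but require a unimodal density; for asymptotic normality they also assume nonzero curvature. Salibian-Barrera and Zamar (2004) and Omelka and Salibián-Barrera (2010) work in contamination neighborhoods of limited size. The multivariate theory of Davies (1987), Lopuhaä (1989), Tatsuoka and Tyler (2000), and Kent and Tyler (2001) either imposes shape conditions or takes uniqueness as a hypothesis.

The closest precedent for a result free of shape conditions is due to Copas (1975) and Kent and Tyler (1991): Cauchy and $t$ likelihoods have a unique maximum when location and scale are fitted together. Those criteria are unbounded, and never give an observation zero weight.

This paper shows that the standard biweight estimator needs no shape condition either. Let

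$$h(t)=E\rho\Big(\frac{X-t}{c}\Big). \tag{1.5}$$

**THEOREM 1.1.** *Assume (1.3). Let $\mu$ be any point of $\mathbb R^p$, let $c\ge\frac{\sqrt5}{2}s(\mu)$, and let $K$ be the closed ball of radius $c/\sqrt5$ about $\mu$.*

a) *The function $h$ has exactly one global minimizer $T$. This point is interior to $K$ and is the only stationary point in $K$. The Hessian of $h$ at $T$ is positive definite.*

b) *Start at $t=\mu$. Repeatedly replace $t$ by the mean of $X$ under the weights $(1-|X-t|^2/c^2)_+^2$, and project onto $K$. The iterates converge to $T$. If $p=1$, the projection is never needed.*

In particular, the population version of (1.2) has a unique minimizer when $k\ge\sqrt5/2\doteq1.118$. Theorem 2.1 will show that $T_n$ converges to it at the rate $n^{-1/2}$. If $P$ is symmetric, uniqueness forces $T$ to be the center.

Theorem 1.1 also applies to the empirical law of any data set in which fewer than half the points coincide. The criterion may have many local minima, but reweighting finds the global one, provided the scale is computed about the starting point.

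Neither the constant nor the choice of scale is incidental.

**EXAMPLE 1.1.** Fix $p\ge1$ and $0<k<\sqrt5/2$. There is a smooth density with compact support, symmetric about 0, under which $\liminf|T_n|>0$ almost surely. With $p=k=1$, this shows that the biweight *S*-estimator with breakdown point ½ can be inconsistent. So the first stage of the standard procedure can fail, although the second does not.

**EXAMPLE 1.2.** Let $p=1$ and $c=k\cdot\mathrm{MAD}$. For every $k>0$, there is a law satisfying (1.3) at which $h$ has more than one global minimizer. This is a version of a breakdown phenomenon noticed by Huber (1984).

Here is the idea behind Theorem 1.1. Take $p=1$, $\mu=0$, $c=\sqrt5$, so the ψ-function is $y(5-y^2)_+^2$, with its peak at 1. On $K=[-1,1]$, the criterion need not be convex in $t$, but it is strictly convex in the variable $\psi(t)$. Each $t$ outside $K$ is beaten by the point of $K$ with the same value of ψ. The worst law consists of two equal clusters at distance 2. There the biweight only just succeeds: its criterion is flat to fifth order at the minimum.

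Section 2 states the consistency theorems, and Section 3 contains the proofs.

## 2. Consistency results

Location is the case $q=0$ of the regression model

$$Y_i=\beta Z_i+X_i. \tag{2.1}$$

The pairs $(Z_i,X_i)$ are independent copies of $(Z,X)$. The covariate $Z\in\mathbb R^q$ is independent of $X$ and is not concentrated on a hyperplane. Any intercept is absorbed into $X$. Let $\sigma_n$ be the infimum of the $s$ for which some $(t,b)$ makes the average of $\rho\{(Y_i-t-bZ_i)/s\}$ at most ½. Let $(T_n,\beta_n)$ be any global minimizer of this average at $s=k\sigma_n$.

**THEOREM 2.1.** *Assume (1.3) and (2.1), and let $k\ge\sqrt5/2$. Let $T$ minimize (1.5) with $c=k\sigma$.*

a) *$(T_n,\beta_n)\to(T,\beta)$ almost surely.*

b) *If $E|Z|^2<\infty$, then $T_n-T=O_P(n^{-1/2})$ and $\sqrt n(\beta_n-\beta)$ has a centered normal limit. If also $X$ is symmetric about $\theta$, then $T=\theta$ and $\sqrt n(T_n-\theta,\beta_n-\beta)$ has a centered normal limit.*

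The next theorem says which other criteria have a cutoff. Take $p=1$, keep the scale (1.4), and replace ρ in (1.2) by an even function $M$. In place of (1.5), use $h(t)=E[M\{(X-t)/c\}-M(X/c)]$. Put $\psi=M'$, and choose units so that ψ peaks at 1. Assume:

(2.2) ψ is Lipschitz, is $C^1$ off a finite set, and is $C^3$ on a neighborhood of $[-1,1]$. On $(-1,1)$, $\psi'$ is positive and log-concave, with $\psi'(1)=0>\psi''(1)$. On $[1,\infty)$, ψ is nonincreasing and tends to 0.

The decisive condition, imposed off the finite exceptional set, is

$$|\psi'(z)|\le\psi'(x)\quad\text{whenever } 0\le x\le1\le z\text{ and }\psi(x)=\psi(z). \tag{2.3}$$

**THEOREM 2.2.** *Assume (2.2).*

a) *If (2.3) holds, there is a finite $k_M$ with the following property. For every $k\ge k_M$ and every law satisfying (1.3), the function $h$ with $c=k\sigma$ has a unique global minimizer, and $T_n$ converges to it almost surely.*

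b) *If (2.3) fails, then for every $k>2$ there is a smooth density with compact support at which $h$ has more than one global minimizer, and $T_n$ does not converge in probability to any constant.*

It is familiar advice that ψ should not descend too steeply; see Huber (1981, Section 4.8). Condition (2.3) makes the advice exact. After rescaling, all the following functions satisfy (2.2).

- Andrews' sine satisfies (2.3) by its symmetry about the peak.
- The Cauchy function $x/(1+x^2)$ satisfies (2.3), since $z=1/x$ and $|\psi'(z)|=x^2\psi'(x)$.
- For $xe^{-x^2/2}$, (2.3) reduces to $xz\le1$. This holds because $x^2$ and $z^2$ have logarithmic mean 1.
- For $M=-(1-x^2)_+^\nu$ with $\nu\ge2$, the value of $\psi'''$ at the peak has the sign of $\nu-3$. By integration, (2.3) implies $z-1\ge1-x$, which requires $\psi'''(1)\ge0$. So there is no cutoff for $2\le\nu<3$, and the biweight is the first member of this family to have one.

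Finally, consider affine equivariant estimation with the biweight. For $t\in\mathbb R^p$ and positive definite $V$, put $U=V^{-1/2}(X-t)$ and $W=(1-|U|^2)_+$. The *S*-functional of Davies (1987) minimizes $\det V$ subject to $E\rho(U)\le\frac12$. The *MM*-functional of Tatsuoka and Tyler (2000) multiplies this determinant by $k^{2p}$, with $k\ge1$, and then minimizes $E\rho(U)$ with the determinant held fixed. Both satisfy

$$E\,W^2U=0,\qquad E\,W^2UU^{\top}\text{ is a multiple of the identity},\qquad E\,W^3\ge\tfrac12. \tag{2.4}$$

On the line, Example 1.1 shows that solutions of (2.4) can miss the center of a symmetric law. In higher dimensions they cannot, and no cutoff is needed.

**THEOREM 2.3.** *Let $p\ge2$ and assume (1.3).*

a) *For each $V$, at most one $t$ satisfies (2.4). In particular, if $X-\theta$ and $\theta-X$ have the same law, every solution has $t=\theta$.*

b) *Suppose $P$ has this symmetry and gives each hyperplane mass less than ½. Let $(t_n,V_n)$ be any solutions of the sample version of (2.4), with $\det V_n$ almost surely below a fixed constant for large $n$. Then $t_n\to\theta$ almost surely, and $t_n-\theta=O_P(n^{-1/2})$.*

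Part b) covers the *S*- and *MM*-estimators, for which $\det V_n\le(k\sigma_n)^{2p}$. No claim is made that $V$ is unique.

## 3. Proofs

Expectations will be bounded by means of pointwise inequalities, as in the classical theory of Chebyshev inequalities (Karlin and Studden, 1966).

**LEMMA 3.1.** *If $r,r'\ge0$ and $r+r'\ge1$, then $(1-r^2)_+^3+(1-r'^2)_+^3\le1$, with equality only if $rr'=0$.*

PROOF. We may suppose $0<r,r'<1$. Let $S(r)=(1-r)^2(1+2r)$. Then $(1-r^2)^3<S(r)$, because $(1-r)(1+r)^3=1+2r-2r^3-r^4$. Also, $S$ decreases on $[0,1]$ and $S(r)+S(1-r)=1$. □

Until the end of the proof of Theorem 1.1, put

$$w(x)=(5-|x|^2)_+,\qquad \psi(y)=y\,w(y)^2,\qquad \lambda(x)=1-2\rho(x/2).$$

Then $\psi'(y)=w^2-4y^2w=5w(y)(1-y^2)$. For $|u|\le2$,

$$\lambda(u)=1-\tfrac32u^2+\tfrac38u^4-\tfrac1{32}u^6.$$

Note that $\lambda(u)<0$ for $|u|\ge1$, and $\lambda(u)=-1$ for $|u|\ge2$. On its support, $\psi(y)=y^5-10y^3+25y$. This is a rescaled Euler polynomial, and direct expansion gives

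$$\psi(y)+\psi(y+2)=2(y+1)^5\qquad\text{for }-\sqrt5\le y\le\sqrt5-2. \tag{3.1}$$

Call a function $\Gamma$ *dominant* if $\Gamma(0)>0$ and $\Gamma(x)\ge\Gamma(0)\lambda(x)$ for all $x$, with strict inequality for $0<|x|<2$. Under (1.3),

$$E\lambda(X)\ge0\quad\text{implies}\quad E\,\Gamma(X)>0\ \text{ for every bounded dominant }\Gamma. \tag{3.2}$$

Indeed, $P(0<|X|<2)>0$, since otherwise $E\lambda(X)=2P\{0\}-1<0$.

**LEMMA 3.2.** *Let $0\le a\le1$, $A=(5-a^2)(1-a^2)$, $B=4a(3-a^2)$, and $G=A\psi'+B\psi$. Then $u\mapsto G(a+u)$ is dominant on the line.*

PROOF. Put $b=1-a^2$. For $|a+u|\le\sqrt5$, expansion gives

$$G(a+u)=g-(160-10b^3)u^2-20ab^2u^3+(40-15b^2)u^4+Bu^5,$$

where $g=128-8b^2+4b^3+b^4\ge125$ and $B=4a(2+b)\le 8$. Since $G'(a)=0$ and $\psi''/\psi'$ decreases on $(-1,1)$, the maximum of $G$ on $[-1,1]$ is $G(a)=g$. By (3.1),

$$G(y)+G(y+2)=2(y+1)^4\{5A+B(y+1)\}. \tag{3.3}$$

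*The range $|u|\ge2$.* We first show that $G(-z)\ge-g$ for $z\ge1$. For $z\ge\sqrt5$ this is trivial. If $z\le\sqrt5$ and $B(z-1)\le5A$, then (3.3) gives $G(-z)\ge-G(2-z)\ge-g$. For the remaining $z\le\sqrt5$,

$$\frac{d}{dz}G(-z)=5B(5-z^2)(z^2-1)-20Az(3-z^2)\ge A\{25(5-z^2)(z+1)-20z(3-z^2)\}\ge0,$$

so the bound persists. Since $G(z)\ge G(-z)$, we get $G(y)\ge-g$ for all $|y|\ge1$. This covers $|u|\ge2$.

If $a+u>\sqrt5$, then $u>1$, so $G(a+u)=0>g\lambda(u)$. In all other cases with $|u|\le2$, we have $G(a+u)-g\lambda(u)=u^2Q(u)$, where

$$Q(u)=q_0-20ab^2u-q_2u^2+Bu^3+\tfrac{g}{32}u^4,$$

$$q_0=32-12b^2+16b^3+\tfrac32b^4\ge31,\qquad q_2=8+12b^2+\tfrac32b^3+\tfrac38b^4\le\tfrac{175}8.$$

It remains to prove that $Q>0$ on $(-2,2)$.

*The range $0\le u<2$.* The even part of $Q$ is at least $\frac38+\frac{125}{32}(u^2-\frac{14}5)^2$. The odd part is at least $4ab^2u(3u^2-5)$. This settles $u^2\ge5/3$. For $u^2<5/3$, the even part exceeds 5. The odd part exceeds $-4$, because $ab^2<2/5$ and $u(5-3u^2)<5/2$.

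*The range $-2<u\le0$.* Write $Q(-2v)=\sum_{j=0}^4\binom4je_jv^j(1-v)^{4-j}$ for $0\le v<1$. Put $d=1-a\le b$. Then $e_0=q_0>0$, $e_1=q_0+10ab^2>0$, and

$$e_2=q_0+20ab^2-\tfrac23q_2=\tfrac{80}3-20db^2+15b^3+\tfrac54b^4>21.$$

Let $F(u)=u^2Q(u)$, and let $m=10(1+a)(5-a^2)-2B$, which lies in $(0,80]$. Evaluate (3.3) and its derivative at $y=a-2$. This gives $F(-2)=md^5$ and $F'(-2)=-(4m-2B)d^4$. Hence

$$e_4=\tfrac14F(-2)=\tfrac14md^5,\qquad e_3=\tfrac18\{3F(-2)+F'(-2)\}\ge-\tfrac18md^4(4-3d)\ge-\tfrac16md^3.$$

The last three terms of the sum therefore total at least

$$v^2\{126(1-v)^2-\tfrac23md^3v(1-v)+\tfrac14md^5v^2\}.$$

This is nonnegative, since $\frac49m^2d^6\le126\,md^5$. □

**LEMMA 3.3.** *Let $t>1$, and choose $t'\in[0,1)$ with $\psi(t')=\psi(t)$. Then $\Gamma(y)=w(y-t')^3-w(y-t)^3$ is dominant on the line.*

PROOF. If $t\ge\sqrt5$, then $t'=0$, and Lemma 3.1 gives $\Gamma(y)\ge\Gamma(0)\{1-2\rho(y/\sqrt5)\}$. This suffices.

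Now suppose $t<\sqrt5$. Put $m=(t+t')/2$ and $r=(t-t')/2<\sqrt5/2$. By (3.1), $\psi(2-t')\ge\psi(t')=\psi(t)$. Since ψ decreases on $[1,\sqrt5]$, we get $m\ge1$. Let

$$\Psi(z)=\int_{z-r}^{z+r}\psi(y)\,dy,$$

so $\Gamma(y)=6\Psi(m-y)$. The function Ψ is odd, and nonnegative on $[0,\infty)$. Moreover $|\Psi|\le\Psi(m)$, because $[t',t]$ is the set where $\psi\ge\psi(t)$. We must show that $\Psi(z)\ge\Psi(m)\lambda(z-m)$, strictly if $0<|z-m|<2$. This is clear for $z\le-1$, where $\lambda(z-m)=-1$. It is also clear if $z\ge0$ and $|z-m|\ge1$, where $\lambda(z-m)<0$. Two ranges remain.

*The range $|z-m|<1$.* Let $\omega^2=5/2$. Inside the support of ψ,

$$\psi''+\omega^2\psi=\tfrac52\,y(y^2-1)^2.$$

So $R=\Psi''+\omega^2\Psi$ is nonnegative on $[0,\infty)$. Since $\Psi'(m)=0$, for $|u|<1$ we have

$$\Psi(m+u)=\Psi(m)\cos\omega u+\frac1\omega\int_0^u\sin\{\omega(u-v)\}\,R(m+v)\,dv\ge\Psi(m)\cos\omega u.$$

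By Taylor's theorem, $\cos\omega u-\lambda(u)\ge\frac14u^2-\frac{11}{96}u^4$, which is positive for $0<|u|<1$.

*The range $z=-\zeta$, with $0<\zeta<1$.* As $1+r<\sqrt5$, on $[0,1]$ we have

$$\Psi(\zeta)/2r=\zeta^5-(10-\tfrac{10}3r^2)\zeta^3+(5-r^2)^2\zeta.$$

Consequently,

$$\frac{\zeta(2-\zeta)\Psi(1)-\Psi(\zeta)}{2r}=\zeta(1-\zeta)\big\{r^4+(1-\zeta)(7-2\zeta-\zeta^2-\tfrac{10}3r^2)\big\}.$$

The expression in braces is at least $(1-\zeta)(r^4-\frac{10}3r^2+4)>0$. Since $(1-\zeta)(3+\zeta)^3\le27$,

$$\frac{\Psi(\zeta)}{\Psi(m)}\le1-(1-\zeta)^2<1-\frac{(1-\zeta)^3(3+\zeta)^3}{32}=-\lambda(1+\zeta)\le-\lambda(m+\zeta).\qquad\square$$

The next lemma removes the dependence on dimension.

**LEMMA 3.4.** *Let $e$ be a unit vector in $\mathbb R^p$, and $v$ a multiple of $e$. Suppose that on each sphere centered at $v$, $\Gamma(x)$ is a concave function of $x\cdot e$. If Γ is dominant on the line $\mathbb Re$, it is dominant on $\mathbb R^p$.*

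PROOF. On such a sphere, $|x|^2$ is affine in $x\cdot e$, so $\lambda(x)$ is convex in $x\cdot e$. Thus $\Gamma-\Gamma(0)\lambda$ is concave. It is nonnegative at the two poles, and hence on the whole sphere.

Suppose it vanishes at a point other than a pole, with $0<|x|<2$. Then it vanishes identically on that sphere. If $v=0$, this contradicts strictness on the line. If $v\ne0$, it contradicts the strict convexity of λ in $x\cdot e$ near that point. □

**PROOF OF THEOREM 1.1.** Take $\mu=0$ and $c=\sqrt5$. Then $K$ is the unit ball. Since $s(0)\le2$, we have $E\lambda(X)\ge0$, so (3.2) applies. Minimizing $h$ is the same as maximizing the $C^2$ function $H(t)=E\,w(X-t)^3$. For any unit vector $v$,

$$\nabla H(t)=6E\{w(X-t)^2(X-t)\},\qquad v^\top\nabla^2H(t)\,v\le-6E\psi'(|X-t|). \tag{3.4}$$

First take a point $te$ outside $K$, with $t>1$ and $|e|=1$. Choose $t'$ as in Lemma 3.3. On spheres about $t'e$, the function $w(x-t'e)^3-w(x-te)^3$ is a constant minus a convex function of $x\cdot e$. It is dominant by Lemmas 3.3 and 3.4, so $H(t'e)>H(te)$. Hence the global maximum is attained in $K$, and only there.

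Next take $t=-ae$ in $K$, with $0\le a\le1$. By Lemmas 3.2 and 3.4, applied to spheres about $t$, the function $A\psi'(|x-t|)+B\,w(x-t)^2(x-t)\cdot e$ is dominant. Thus

$$A\,E\psi'(|X-t|)+\tfrac16B\;e\cdot\nabla H(t)>0. \tag{3.5}$$

On the boundary of $K$ we have $A=0$, so $\nabla H$ points strictly inward. At a stationary point in $K$, (3.4) and (3.5) show that the Hessian of $H$ is negative definite.

So the gradient flow of $H$ preserves $K$, and has finitely many stationary points there, all attracting. Every trajectory in $K$ converges to one of them. Their basins are disjoint, relatively open, and cover the connected set $K$. Hence there is just one. This proves a).

For b), let $t^+$ be the weighted mean, and $\tilde t$ its projection onto $K$. Put $N(t)=E\,w(X-t)^2\ge H(t)/5$. For $t\in K$, convexity of $y\mapsto y_+^3$ gives the usual bound for reweighting (compare Huber, 1981, Section 7.8):

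$$H(\tilde t)-H(t)\ge3N(t)\{|t-t^+|^2-|\tilde t-t^+|^2\}\ge3N(t)|\tilde t-t|^2.$$

Along the iteration, $N\ge H(0)/5>0$. So the steps tend to zero, and every limit point satisfies $\tilde t=t$. Now $t^+-t$ is a positive multiple of $\nabla H(t)$, which points inward on the boundary. A fixed point is therefore interior and stationary, and equals $T$.

If $p=1$, log-concavity of $w^2$ gives the weights a monotone likelihood ratio. So $t^+$ is nondecreasing in $t$ on $K$. Both endpoints move inward, so $t^+\in K$ whenever $t\in K$. □

We use two standard facts; see van der Vaart and Wellner (1996, Sections 2.4–2.7). Uniformly bounded VC-subgraph classes are Glivenko–Cantelli and Donsker. So are classes indexed by a bounded subset of Euclidean space and Lipschitz in the index, with square integrable envelope and Lipschitz constant.

**LEMMA 3.5.** *Assume (1.3) and (2.1). Let $\phi(s)=\min_tE\rho\{(X-t)/s\}$. Then the minimum in (1.4) is attained, and σ is the unique root of $\phi=\frac12$. Moreover, $\sigma_n\to\sigma$ almost surely, and $\sigma_n-\sigma=O_P(n^{-1/2})$. For any $k>0$, the averaged sample criterion at scale $k\sigma_n$ converges almost surely, uniformly in $(t,b)$, to the population criterion at scale $k\sigma$.*

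PROOF. The function φ is continuous and nonincreasing, with $\phi(0+)>\frac12$ and $\phi(\infty)=0$. Let $s_0$ be a root of $\phi=\frac12$. Choose $\varepsilon>0$ so that every atom is smaller than $\frac12-\varepsilon$.

Consider the compact set of $(t,s)$ with $s_0/2\le s\le2s_0$ and $E\rho\{(X-t)/s\}\le\frac12+\varepsilon$. On this set, $P(0<|X-t|<s)>0$. So the derivative of the expectation in $s$ is at most some $-\gamma<0$. It follows that $|\phi(s)-\frac12|\ge\gamma|s-s_0|$ near $s_0$. Thus $s_0$ is the only root, and $s_0=\min_\mu s(\mu)$.

The functions $\rho\{(x-t-bz)/s\}$ form a bounded VC-subgraph class, since their subgraphs are defined by a fixed number of polynomial inequalities of bounded degree. So their sample averages converge uniformly, almost surely and at the rate $O_P(n^{-1/2})$. By independence, the infimum over $(t,b)$ of their expectations is $\phi(s)$. The claims about $\sigma_n$ follow. For the last claim, note that $\rho(x/s)$ is locally Lipschitz in $s>0$, uniformly in $x$. □

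**CONSTRUCTION FOR EXAMPLE 1.1.** Begin with mass ½ at each of $\pm e$, where $|e|=1$. Fix $s_1$ with $2<s_1<\sqrt5/k$. Then $E\rho\{(X-e)/s_1\}<\frac12$.

For $c<\sqrt5$, the origin does not minimize $h$. Indeed, $h(0)=1$ if $c\le1$. If $1<c<\sqrt5$, the second derivative of $h$ at 0 in the direction $e$ is negative. By compactness, $h(0)-\min h$ is bounded away from zero for $\frac12\le c\le ks_1$.

Convolve with a smooth symmetric density of very small support. These strict inequalities persist, and $h(0)=1>\min h$ for $c<\frac12$. Now $k\sigma\le ks_1$, so 0 does not minimize the population criterion. Apply Lemma 3.5. □

**CONSTRUCTION FOR EXAMPLE 1.2.** Let $\gamma=1-\frac12\min_t[\rho(t/k)+\rho\{(1-t)/k\}]$, so $\frac12\le\gamma<1$. Put mass $1/(2+2\gamma)$ at each of 0 and 1. Put the remaining mass $\gamma/(1+\gamma)$ at a point $L>1+2k$. The median and the MAD both equal 1. The minimum of $h$ is $1/(1+\gamma)$. It is attained at $L$, and also in $[0,1]$. □

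**PROOF OF THEOREM 2.1.** The population criterion is $E\,h\{t+(b-\beta)Z\}$. Since $Z$ is not concentrated on a hyperplane, compactness of the unit sphere gives an $\eta>0$ such that

$$\Pr\{|t-T+(b-\beta)Z|\ge\eta\,\|(t-T,b-\beta)\|\}\ge\eta\qquad\text{for all }(t,b).$$

By Theorem 1.1, and because $h\to1$ at infinity, $h-h(T)$ is bounded away from zero outside each neighborhood of $T$. So $(T,\beta)$ is a well separated minimum, and Lemma 3.5 gives a).

For b), the Hessian at $T$ is nonsingular. By the implicit function theorem, for $c$ near $k\sigma$ there is a stationary point $T(c)$ of (1.5), continuously differentiable in $c$, with $T(k\sigma)=T$. The scores

$$(1,Z)\otimes\nabla\rho\{(X-T(c))/c\}$$

have mean zero and form a Donsker class in $c$. So their sample averages at $c_n=k\sigma_n$ and at $k\sigma$ differ by $o_P(n^{-1/2})$.

The Hessian of the sample criterion converges uniformly near $(T,\beta,k\sigma)$ to a continuous limit. At that point the limit is $E\{(1,Z)(1,Z)^\top\}\otimes\nabla^2h(T)$, which is nonsingular. Taylor expansion of the estimating equations now shows that $\sqrt n\,(T_n-T(c_n),\beta_n-\beta)$ has a centered normal limit. Finally, $T(c_n)-T=O_P(n^{-1/2})$ by Lemma 3.5, and $T(c)\equiv\theta$ in the symmetric case. □

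**PROOF OF THEOREM 2.2.** From here on, $\psi=M'$.

a) Take $c=1$, and put the origin at a minimizer of $s(\cdot)$. Then $E\rho(kX)=\frac12$. Choose $\delta>0$ so that ψ is $C^3$ on $[-1-2\delta,1+2\delta]$. Suppose a bounded function Γ has a Lipschitz derivative on $[-\delta,\delta]$, and

$$\Gamma(0)>0,\qquad\Gamma'(0)=0,\qquad\Gamma\ge-\Gamma(0),\qquad|\Gamma''|\le C\,\Gamma(0)\ \text{ a.e. on }[-\delta,\delta]. \tag{3.6}$$

Let $k\ge k_M=\max(1/\delta,\sqrt C/2)$. Since $\rho(v)>v^2$ for $0<|v|<1$, we get $\Gamma(x)\ge\Gamma(0)\{1-2\rho(kx)\}$, strictly for $0<|x|<1/k$. As in (3.2), $E\,\Gamma(X)>0$. We check (3.6) for two families, with $C$ depending only on $M$.

For $t>1$, choose $t'\in[0,1)$ with $\psi(t')=\psi(t)$, and let

$$\Gamma(x)=M(x-t)-M(x-t')=\int_{t'-x}^{t-x}\psi(y)\,dy.$$

As in Lemma 3.3, $|\Gamma|\le\Gamma(0)$. Since $[t',t]$ contains 1, $\Gamma(0)$ is at least a positive constant times $\min(t-t',1)$. On $[-\delta,\delta]$, $|\Gamma''(x)|=|\psi'(t-x)-\psi'(t'-x)|$ is at most a constant times the same quantity. So (3.6) holds, and $h(t)>h(t')$. The case $t<-1$ is symmetric. Thus $h$ attains its minimum in $[-1,1]$, and only there.

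For $|t|<1$, let

$$\Gamma(x)=\psi'(t)\psi'(x-t)+\psi''(t)\psi(x-t).$$

Then $\Gamma'(0)=0$. By (2.2), $\Gamma(0)=\psi'(t)^2-\psi''(t)\psi(t)$ is bounded away from zero, and $\Gamma''$ is bounded on $[-\delta,\delta]$, uniformly in $t$.

To check the lower bound on Γ, suppose by symmetry that $t=-a\le0$. Then $\Gamma(x)=\psi'(a)G(x+a)$, where $G=\psi'+\kappa\psi$ and $\kappa=-\psi''(a)/\psi'(a)\ge0$. By log-concavity, $G(a)$ is the maximum of $G$ on $[0,1]$. Given a nonexceptional $y$, choose $y_0\in[0,1]$ with $\psi(y_0)=|\psi(y)|$. By (2.3), $|G(y)|\le G(y_0)\le G(a)$. So (3.6) holds off a finite set.

That set has probability zero for all but countably many $t$. For the remaining $t$,

$$\psi'(t)h''(t)-\psi''(t)h'(t)=E\,\Gamma(X)>0.$$

Hence the locally Lipschitz function $h'/\psi'$ is strictly increasing on $(-1,1)$, and the minimizer is unique.

Almost surely, the empirical law satisfies (1.3) for large $n$. Then $T_n$ lies within $k\sigma_n$ of a minimizer of the sample scale. At least half the sample lies within $\sigma_n$ of that point, so $T_n$ is bounded. The function $M\{(x-t)/c\}-M(x/c)$ is bounded and continuous for $(t,c)$ in compact sets. The uniform strong law and Lemma 3.5 now give convergence.

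b) There are $0<x<1<z$ with $\psi(x)=\psi(z)$ and $\psi'(x)+\psi'(z)<0$, where ψ is $C^1$ near $z$. Let ξ have a smooth symmetric unimodal density, positive exactly on $(-\delta,\delta)$. Put $\pi_\delta=1/[2E\{1-\rho(k\xi)\}]$. This exceeds ½, and tends to ½ as $\delta\to0$. For $1\le D\le2z$, let $X$ be ξ with probability $\pi_\delta$, and $D+\xi$ otherwise.

For small δ, no interval of length $2/k$ meets both clusters. By symmetry and unimodality of ξ, we get $\phi(1/k)=\frac12$. So $c=k\sigma=1$. Up to a constant,

$$h(t)=\pi_\delta M_\delta(t)+(1-\pi_\delta)M_\delta(D-t),$$

where $M_\delta(t)=EM(t+\xi)$ is even and nondecreasing in $|t|$. All minimizers lie in $[-\delta,D+\delta]$. Since $h(D-t)\le h(t)$ for $t\ge D/2$, some minimizer is at most $D/2$.

For small δ, the point $D-z$ is not a minimizer for any $D$. Otherwise, let $\delta\to0$ along a sequence with $D-z\to t_0$. The first-order condition gives $\psi(t_0)=\psi(z)$, so $t_0$ is $x$ or $z$. The second-order condition gives $\psi'(t_0)+\psi'(z)\ge0$, which is false in both cases.

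Fix such a δ, with $\delta<z-1$. The set of $D$ for which some minimizer is at most $D-z$ is closed and contains $2z$. The set for which some minimizer is at least $D-z$ is closed and contains 1. These sets cover $[1,2z]$, so they meet. Fix $D$ in both. There are then minimizers $t_1<D-z<t_2$.

For any such pair, $\Delta(y)=M(y-t_1)-M(y-t_2)$ is not constant near $D$. Indeed, if $D-t_2\ge1$, then $\psi(D-t_2)>\psi(z)\ge\psi(D-t_1)$. If $D-t_2<1$, then near $D$ the function $\psi(y-t_2)$ strictly increases, while $\psi(y-t_1)$ does not increase.

Suppose $T_n$ converges in probability to a constant. The constant must be a minimizer, so it belongs to such a pair. Say it is $t_1$; the other case is the same with $-\Delta$. Compare the sample criterion at $T_n$ and at $t_2$. The population criterion is Lipschitz in the scale, and $h(T_n)\ge h(t_2)$. So asymptotic equicontinuity gives, for some constant $L$,

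$$n^{-1/2}\sum_{i=1}^n\Delta(X_i)\le L\sqrt n\,|\sigma_n-\sigma|+o_P(1). \tag{3.7}$$

Condition on the cluster labels and on the observations in the first cluster. With probability tending to one, these determine $\sigma_n$, because the second cluster holds less than half the sample. The right side of (3.7) is tight. So is the conditional mean of the left side, since $E\Delta(X)=0$. The second cluster adds to that mean a conditionally centered term with a nondegenerate normal limit. So (3.7) fails with probability bounded away from zero, a contradiction. □

**LEMMA 3.6.** *Let $0<m<\frac12$ and $r\ge0$, and put*

$$f(y)=(1-y^2-r)_+^2\Big\{1-2y^2+\Big(\frac1{2m}-2m\Big)y\Big\}.$$

*Then $f(x-m)+f(-x-m)<1$ for every real $x$.*

PROOF. Take $x\ge0$. Put $\xi=x^2$, $\eta=m^2+r$ and $u=1-\xi-\eta$. Let $w_\pm=u\pm2mx=1-(x\mp m)^2-r$. If $w_+\le0$, the sum is zero.

Suppose $w_-\ge0$, so $0\le u<1$. Expansion gives

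$$1-f(x-m)-f(-x-m)=(1-u)(1+u-4u\xi)-4m^2\xi(1+4u-4\xi). \tag{3.8}$$

The first term on the right is positive, since $\xi\le1-u$ and $1-3u+4u^2>0$. So we may assume $1+4u-4\xi>0$. Replacing $m^2$ by η then does not increase (3.8). Using $u+\xi+\eta=1$, the result can be written

$$2(\xi+\eta)u^2-(\xi^2+18\xi\eta-3\eta^2)u+(\xi^3+15\xi^2\eta-\xi\eta^2+\eta^3). \tag{3.9}$$

The last bracket is positive, so (3.9) is positive unless $\xi^2+18\xi\eta>3\eta^2$. In that case, consider the discriminant of (3.9) as a quadratic in $u$:

$$(\xi-\eta)^2(\eta^2-106\xi\eta-7\xi^2).$$

Its second factor is negative. So (3.9) is nonnegative, and vanishes only for $\xi=\eta=\frac14$, $u=\frac12$. At that point $m^2<\eta$, so (3.8) is still positive.

Finally, suppose $w_-<0<w_+$. The sum is $f(y)$, with $y=x-m$. If $y\le0$, then $f(y)\le w_+^2<1$, for $w_+=1$ would force $w_-=1-4m^2>0$. If $y>0$, hold $y$ and $r$ fixed and decrease $m$ until $w_-=1-(y+2m)^2-r$ reaches zero. This happens at a positive $m$, and increases $f(y)$. The previous case then applies. □

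**PROOF OF THEOREM 2.3.** a) After an affine change of coordinates, suppose $V=I$ and both $me$ and $-me$ solve (2.4), where $|e|=1$ and $m>0$.

If $m\ge\frac12$, add the two inequalities $EW^3\ge\frac12$. By Lemma 3.1, $P$ is concentrated on $\pm me$, contrary to (1.3).

If $m<\frac12$, put $x=X\cdot e$ and $r=|X|^2-x^2$. Take $y=x-m$ for the first solution, and $y=-x-m$ for the second. In both cases $y=\pm U\cdot e$, and

$$f(y)=W^3+W^2(r-y^2)+\Big(\frac1{2m}-2m\Big)W^2y.$$

By (2.4), $EW^2y=0$, and

$$EW^2(r-y^2)=(p-2)\,EW^2y^2\ge0. \tag{3.10}$$

So $Ef(x-m)+Ef(-x-m)\ge1$, contrary to Lemma 3.6. Under symmetry, $(2\theta-t,V)$ is a solution whenever $(t,V)$ is, so $t=\theta$.

b) We first show that $E(W^2I-4WUU^\top)$ is positive definite at each solution of (2.4). Fix a unit vector $e$, and put $y=U\cdot e$ and $r=|U|^2-y^2$. Where $W>0$ we have $y^2\le1-W$, and so everywhere

$$(W^2-4Wy^2)-(2W^3-1)-2W^2(r-y^2)=(1-W)(1+W-4Wy^2)\ge(1-W)(1-3W+4W^2).$$

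The right side is positive unless $U=0$. Take expectations, and use (2.4) and (3.10).

Next we confine $(t_n,V_n)$ to a compact set. By tightness and the hyperplane condition, there is an $\eta>0$ such that every slab of width η has mass less than $\frac12-\eta$. The ellipsoid $\{|U|<1\}$ determined by $(t_n,V_n)$ holds at least half the sample. By the uniform strong law for slabs, its shortest axis is eventually at least η. The determinant condition then bounds its longest axis. The ellipsoid eventually meets a fixed ball of mass greater than ½, which bounds $t_n$.

So almost surely $(t_n,V_n)$ eventually lies in a fixed compact set of nonsingular parameters. By the uniform strong law, every limit point solves (2.4). Part a) gives $t_n\to\theta$.

Let $\Lambda(t,V)=EW^2U$. By symmetry, $\Lambda(\theta,V)=0$ for all $V$. The derivative of Λ in $t$ is $-E(W^2I-4WUU^\top)V^{-1/2}$. It is continuous, and nonsingular on the compact set of solutions just described. Hence, for some $\gamma>0$, eventually $|\Lambda(t_n,V_n)|\ge\gamma|t_n-\theta|$. The sample version of Λ vanishes at $(t_n,V_n)$, and differs from Λ by $O_P(n^{-1/2})$ uniformly on compact sets. Therefore $t_n-\theta=O_P(n^{-1/2})$. □
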